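# A short proof of the sharp upper bound for the lattice programming gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Lambda\subset\mathbb Z^d$ be a full-dimensional lattice and let $\mathbf l$ be a cost vector with positive entries. Aliev proved that the lattice programming gap is at most $(\det(\Lambda)-1)\|\mathbf l\|_\infty$ and that this bound is sharp. We deduce the bound from the spacing of the optimal values: there are at most $\det(\Lambda)$ of them, the least is zero, and consecutive ones differ by at most $\|\mathbf l\|_\infty$. We also verify sharpness directly and determine all cases of equality.

**Keywords:** group relaxations; integer programming gap; lattices; principle of optimality

**AMS Subject Classification:** 90C10; 11H06

## 1. Introduction and statement of results

Let $\Lambda\subset\mathbb Z^d$ be a $d$-dimensional lattice. Its *determinant* $\det(\Lambda)$ is the order of the group $\mathbb Z^d/\Lambda$, whose elements we call *classes*. Fix $\mathbf l\in\mathbb R^d_{>0}$, write $\|\mathbf l\|_\infty=\max_i l_i$, and call $\mathbf l\cdot\mathbf x$ the *cost* of a point $\mathbf x$. The least cost of a nonnegative point in the class of $\mathbf r\in\mathbb Z^d$ is

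$$m(\mathbf r)=\min\{\mathbf l\cdot\mathbf x:\ \mathbf x\equiv\mathbf r\pmod\Lambda,\ \mathbf x\in\mathbb Z^d_{\ge0}\}.\tag{1.1}$$

Every class has a nonnegative point because $\det(\Lambda)\mathbb Z^d\subset\Lambda$, and the minimum is attained because $\mathbf l$ is positive. The *lattice programming gap* of Hoşten and Sturmfels [9] is

$$\operatorname{gap}(\Lambda,\mathbf l)=\max_{\mathbf r\in\mathbb Z^d}m(\mathbf r).\tag{1.2}$$

This note gives a short, self-contained proof of the main theorem of Aliev [2], which sharpened an estimate from [1]. It is stated in [2] for rational $\mathbf l$ and $d\ge2$, but neither restriction is needed.

**THEOREM 1.1** (Aliev). *If $\Lambda\subset\mathbb Z^d$ is a $d$-dimensional lattice and $\mathbf l\in\mathbb R^d_{>0}$, then*

$$\operatorname{gap}(\Lambda,\mathbf l)\le(\det(\Lambda)-1)\|\mathbf l\|_\infty.\tag{1.3}$$

The proof in [2] combines a covering radius formula for the gap, a triangular basis of $\Lambda$, a tiling of $\mathbb R^d$ by boxes and a convexity estimate. Aliev, Henk and Oertel [3, Lemmas 2–4] give a discrete form of this covering argument.

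The shortest earlier route to (1.3) known to us is Gomory's pigeonhole argument [7]. One writes an optimal point as a sum of unit vectors and forms the partial sums. If there are at least $\det(\Lambda)$ summands, two partial sums are congruent, and deleting the block between them gives a cheaper feasible point. This bounds the coordinate sum of an optimal point, and hence its cost. Equivalently, one removes cycles from a walk in the Cayley digraph of $\mathbb Z^d/\Lambda$. The bound also follows from Gomory's inequality for irreducible points [8, Theorem 1].

Each of these arguments first bounds the size of a representative of each class. We work instead with the numbers $m(\mathbf r)$ themselves. There is no need to form partial sums or to find a lattice vector to delete: the only operation on an optimal point is the removal of one unit vector.

That this operation preserves optimality is classical. It is an instance of Bellman's principle of optimality [4], and it underlies the dynamic programming in [7] and the monomial ideal of non-optimal points in [9]. Listing optimal values in increasing order is familiar from Dijkstra's algorithm [6]. Our contribution is the observation that these two ideas already give (1.3). The saving over [2] is substantial. The saving over Gomory's argument, which is itself short, is more modest.

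Aliev [2, Theorem 1.2] also showed that, for every $d\ge 2$ and every determinant, some lattice and some integer cost vector attain (1.3). His proof relies on results about Frobenius numbers, in particular those of Brauer [5]. Our second theorem contains this statement and needs no such results. For a positive integer $D$ and a nonempty set $I\subset\{1,\dots,d\}$, put

$$\Lambda(I,D)=\Big\{\mathbf x\in\mathbb Z^d:\ \sum_{i\in I}x_i\equiv0\pmod D\Big\}.$$

This lattice is the kernel of a surjective homomorphism $\mathbb Z^d\to\mathbb Z/D\mathbb Z$, so its determinant is $D$.

**THEOREM 1.2.** *Let $\mathbf l\in\mathbb R^d_{>0}$ and let $D$ be a positive integer.*

(i) *For every nonempty set $I\subset\{i: l_i=\|\mathbf l\|_\infty\}$, the lattice $\Lambda=\Lambda(I,D)$ satisfies*

$$\operatorname{gap}(\Lambda,\mathbf l)=(D-1)\|\mathbf l\|_\infty.\tag{1.4}$$

(ii) *No other $d$-dimensional lattice $\Lambda\subset\mathbb Z^d$ of determinant $D$ satisfies* (1.4).

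When $I$ has one element, the example in (i) is essentially the knapsack example in the proof of [3, Theorem 1(ii)]. Part (ii) is a weighted relative of the well-known fact that a zero-sum free sequence of length $D-1$ in an abelian group of order $D$ consists of copies of one generator. We do not use that fact.

## 2. The set of optimal values

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard unit vectors, and let

$$V=\{m(\mathbf r):\mathbf r\in\mathbb Z^d\}.$$

**LEMMA 2.1.** *If $v\in V$ and $v>0$, then $v-l_i\in V$ for some $i$.*

**PROOF.** Write $v=\mathbf l\cdot\mathbf x$, where $\mathbf x$ is a cheapest nonnegative point of its class. Since $v>0$, we have $x_i\ge1$ for some $i$. Then $\mathbf x-\mathbf e_i$ is a cheapest nonnegative point of its own class: if $\mathbf y$ were a cheaper one, $\mathbf y+\mathbf e_i$ would improve on $\mathbf x$. Hence $v-l_i=m(\mathbf x-\mathbf e_i)\in V$. $\square$

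## 3. Proof of Theorem 1.1

Each class contributes one value to $V$, and $m(\mathbf 0)=0$. So the elements of $V$ can be listed as

$$0=v_0<v_1<\dots<v_s,\qquad s\le\det(\Lambda)-1.$$

By Lemma 2.1, for each $k\ge1$ there is an $i$ with $v_k-l_i\le v_{k-1}$. Therefore

$$\operatorname{gap}(\Lambda,\mathbf l)=v_s=\sum_{k=1}^s(v_k-v_{k-1})\le s\|\mathbf l\|_\infty\le(\det(\Lambda)-1)\|\mathbf l\|_\infty.\qquad\square\tag{3.1}$$

## 4. Proof of Theorem 1.2

Write $L=\|\mathbf l\|_\infty$.

(i) Choose $j\in I$. A nonnegative point $\mathbf x$ in the class of $-\mathbf e_j$ has $\sum_{i\in I}x_i\equiv-1\pmod D$. This sum is therefore at least $D-1$, and $\mathbf x$ costs at least $(D-1)L$. Together with Theorem 1.1, this proves (1.4). Taking $\mathbf l=(1,\dots,1)$ gives the sharpness statement of [2].

(ii) If $D=1$, then $\Lambda=\mathbb Z^d=\Lambda(I,1)$ for every $I$. Suppose that $D\ge2$ and that $\Lambda$ satisfies (1.4). Then equality holds throughout (3.1), so $s=D-1$ and $v_1=L$. In particular, the $D$ classes have $D$ distinct optimal values.

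Let $I=\{i:\mathbf e_i\notin\Lambda\}$, which is nonempty since $D\ge2$. For $i\in I$ we have $m(\mathbf e_i)>0$, and hence

$$L=v_1\le m(\mathbf e_i)\le l_i\le L.$$

Thus, for every $i\in I$, we have $l_i=L$, and $\mathbf e_i$ lies in the unique class $g$ with optimal value $L$. The class of an arbitrary $\mathbf x\in\mathbb Z^d$ is then $\big(\sum_{i\in I}x_i\big)g$. So $g$ generates $\mathbb Z^d/\Lambda$ and has order $D$. It follows that $\mathbf x\in\Lambda$ exactly when $D$ divides $\sum_{i\in I}x_i$, that is, $\Lambda=\Lambda(I,D)$. $\square$
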